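# A Short Convergence Proof for Online KSD Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample-based posterior approximation should be both accurate and small. Hawkins, Koppel and Zhang thin an MCMC stream online using the kernelized Stein discrepancy (KSD). They prove that if at least a constant multiple of $f(n)$ points survive $n$ steps, the expected squared KSD is $O(n\log n/f(n)^2)$. We give a short proof of this theorem for both i.i.d. and Langevin candidates. We compare the greedy choice with a single candidate and telescope one squared norm. Beyond Stein's identity, the only outside result used is Harris' ergodic theorem. The argument also covers fixed batch sizes for i.i.d. candidates or a single chain, and it bounds the number of retained points from above.

## 1 Introduction

Every posterior sample kept for uncertainty quantification must be stored and later passed through a model. Markov chain Monte Carlo (MCMC) produces many redundant samples, so it is useful to discard some while the chain runs. Hawkins, Koppel and Zhang (2022), henceforth HKZ, do this with a dictionary of points. At each step they insert the best member of a batch of candidates, then delete points while the squared KSD stays within a budget. Their main theorem quantifies the resulting tradeoff between accuracy and dictionary size. We show that it has an elementary proof.

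### 1.1 Related Work

The closest work is HKZ, whose proof extends the analyses of Stein Points and Stein Point MCMC (Chen et al., 2018; 2019). That approach truncates the batch and compares the greedy point with a convex combination of the remaining candidates. It then bounds the error of this combination and tunes three auxiliary sequences in a recursion with random coefficients. Each batch must approximate the target by itself, so HKZ take batches of size $n$.

The mini-batch guarantee of Teymur et al. (2021) also needs growing batches. Chakraborty et al. (2023) carry the HKZ bound over to reinforcement learning. We know of no essentially different proof of that bound. All comparisons below refer to the arXiv version of HKZ, as we have not consulted the journal version (Koppel et al., 2024).

Several of our tools are classical:

- Comparing a greedy choice with a random one is the Maurey–Jones–Barron argument (Jones, 1992; Barron, 1993).
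- The average over deletions in Lemma 1 is the jackknife identity for a sample mean.
- Controlling Markov noise through the increments of a slowly changing quantity is standard in stochastic approximation (Benveniste et al., 1990).
- The ergodicity statement in Lemma 2(b) is known (Roberts and Tweedie, 1996; Chen et al., 2019, Theorem 3). We include its drift proof for completeness.

The separation of sampling error from thinning error is due to HKZ.

### 1.2 Contributions

| | HKZ | This work |
|---|---|---|
| Greedy point is compared with | a truncated convex combination | one candidate |
| Recursion | products of random ratios | a telescoping sum |
| Auxiliary sequences to tune | three | none |
| Imported results | embedding, variance and ergodicity bounds of Chen et al. | Harris' theorem |

*Table 1: Ingredients of the two proofs.*

**C1.** We prove the main theorem of HKZ, in both of its cases, from one inequality and two short lemmas.

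**C2.** The proof covers every nondecreasing growth function $f$ allowed by the theorem. For i.i.d. candidates or a single chain, it also covers batches of fixed size.

**C3.** We show that the dictionary has size $O(f(n))$ in mean square, matching the assumed lower bound.

## 2 Online KSD Thinning

Let $P$ be a target distribution with density $p$ and score $s=\nabla\log p$. A *dictionary* $D$ is a finite collection of points, counted with multiplicity, and $q_D$ is its empirical measure. We write $|x|$ for the Euclidean norm of a point and $|D|$ for the size of a dictionary.

### 2.1 Kernelized Stein Discrepancy

A base kernel $k$ determines the Stein kernel
$$
k_0(x,y)=s(x)^\top s(y)\,k(x,y)+s(y)^\top\nabla_xk(x,y)+s(x)^\top\nabla_yk(x,y)+\nabla_x\!\cdot\!\nabla_yk(x,y).
$$
Let $\mathcal K_0$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, and put $\phi(x)=k_0(x,\cdot)$. Then $\|\phi(x)\|^2=k_0(x,x)$ and
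$$
\mathrm{KSD}(q_D)=\frac1{|D|}\Big\|\sum_{x\in D}\phi(x)\Big\|.
$$
As usual, the construction of the KSD presupposes Stein's identity,
$$
\mathbb E_{y\sim P}\,\phi(y)=0. \tag{1}
$$

### 2.2 Outer and Inner Loops

Fix an initial dictionary $D_0$, possibly empty. Step $i$ of the outer loop receives candidates $y_{i,1},\dots,y_{i,m_i}$. It selects a candidate $x_i$ that minimizes the KSD of $\tilde D_i=D_{i-1}\cup\{x_i\}$.

The inner loop runs while more than $f(i)$ points remain. It finds the point whose deletion leaves the smallest KSD. It deletes that point if the resulting squared KSD is below $\mathrm{KSD}(q_{\tilde D_i})^2+\epsilon_i$, and otherwise stops. We use two immediate properties of its output $D_i$.

- **(P1)** $D_i\subseteq\tilde D_i$ and $\mathrm{KSD}(q_{D_i})^2\le \mathrm{KSD}(q_{\tilde D_i})^2+\epsilon_i$.
- **(P2)** If $\epsilon_i>0$, $|\tilde D_i|>f(i)$ and nothing is deleted, then deleting any one point would have raised the squared KSD by at least $\epsilon_i$.

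### 2.3 Sample Stream

HKZ define their algorithm with a fixed batch size, leave $m_i$ unspecified in their theorem, and set $m_i=n$ in its proof. We allow any deterministic batch sizes with
$$
T:=m_1+\dots+m_n\le n^a
$$
for some fixed $a$. This includes both of their choices.

Markov candidates start from a state $y_{1,0}$ that is fixed, or random with finite second moment. We treat both kinds of stream that HKZ mention.

- **Single chain.** The batches are consecutive blocks of one chain, with any $m_i\ge1$.
- **Restarted chains.** Each batch is a new run from a previously seen point, such as $x_{i-1}$, chosen by any rule based on the past. Here we take $m_i\ge\min\{i,B\log i\}$, where $B$ depends only on the transition kernel. The choice $m_i=n$ always qualifies.

Some condition on restarts is necessary, since one-step runs from the same point do not sample $P$.

## 3 Convergence

We state the assumptions and results here and prove them in Appendix A. Throughout, $C$ is a constant that may change from line to line but does not depend on $n$ or on the step.

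### 3.1 Preliminaries

From $x\in\mathbb R^d$, the Metropolis-adjusted Langevin algorithm (MALA) proposes
$$
Y=x+\tfrac h2s(x)+\sqrt h\,\xi,\qquad \xi\sim N(0,I_d).
$$
It accepts with probability $\alpha(x,Y)$, where $\alpha(x,y)=\min\{1,\frac{p(y)q(y,x)}{p(x)q(x,y)}\}$ and $q$ is the proposal density. This chain leaves $P$ invariant.

**Definition 1.** A density with $\ell$-Lipschitz score is *distantly dissipative* if there are $\kappa,r>0$ such that
$$
(s(x)-s(y))^\top(x-y)\le-\kappa|x-y|^2\qquad\text{whenever }|x-y|\ge r.
$$

This is the standard condition that HKZ take from Gorham and Mackey (2017) and Chen et al. (2019). The display in HKZ misprints the sign and the range of distances.

**Definition 2.** Let $\mathcal A(x)=\{y:\alpha(x,y)=1\}$ and $\mathcal I(x)=\{y:|y|\le|x|\}$. MALA is *inwardly convergent* if the probability that its proposal from $x$ lies in $\mathcal A(x)\,\triangle\,\mathcal I(x)$ tends to zero as $|x|\to\infty$.

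The MALA case of HKZ rests on Theorem 3 of Chen et al. (2019) and inherits two standing conditions from it. We adopt both for MALA.

First, $k$ and its derivatives appearing in $k_0$ are bounded and continuous, as they are for the inverse multiquadric and Gaussian kernels. Since $s$ is Lipschitz, this gives
$$
\|\phi(x)\|\le C(1+|x|). \tag{2}
$$
Second, the step size is sufficiently small. For us $0<h<4\kappa/\ell^2$ suffices. Appendix B shows that the theorem can fail for large $h$.

### 3.2 Results

**Theorem 1 (Decaying Thinning Budget; HKZ, Theorem 1).** *Suppose that $\mathbb E_{y\sim P}[e^{\gamma k_0(y,y)}]=b<\infty$ for some $\gamma>0$. Let $f$ be positive and nondecreasing with $f(i)=\Omega(\sqrt{i\log i})$. Set $\epsilon_i=\log(i)/f(i)^2$, and suppose that $|D_i|\ge cf(i)$ for a constant $c>0$. Assume one of the following.*

- ***Case 1:** The candidates are i.i.d. with law $P$.*
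- ***Case 2:** The candidates come from MALA, $p$ is distantly dissipative, and MALA is inwardly convergent.*

*Then for every $n\ge2$,*
$$
\mathbb E\big[\mathrm{KSD}(q_{D_n})^2\big]\le C\,\frac{n\log n}{f(n)^2}.
$$

The proof follows the unnormalized sum $\sum_{x\in D_i}\phi(x)$ and shows that its squared norm grows by $O(\log n)$ per step on average. It uses three observations. The best candidate is no worse than the last one. A dictionary much larger than $f(i)$ contains a point that is cheap to delete. Finally, each point enters once and leaves at most once, which limits the effect of Markov dependence.

The second observation also removes a regularity requirement. The proof in HKZ uses that $i^2\epsilon_i$ is increasing. This holds for the schedules in their experiments, but fails where $f$ climbs with slope one from a value much smaller than $i$. The same observation gives a memory bound.

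**Corollary 1 (Dictionary Size).** *Under the assumptions of Theorem 1, $\mathbb E\,|D_n|^2\le Cf(n)^2$ for $n\ge2$.*

If the batches are superpolynomial in size, the same proof gives Theorem 1 with $\log T$ in place of $\log n$.

## 4 Conclusion

The convergence of online KSD thinning does not require each batch to approximate the target. One nearly unbiased candidate per batch is enough, and the deletion rule itself keeps the thinning error small. We leave open which restart rules remain consistent with batches of fixed size. The original proof does not cover that setting either.

## Appendix A: Convergence Results

Fix $n\ge2$. Call a point *seen* if it lies in $D_0$, is a candidate in the first $n$ batches, or is the initial MALA state.

| Symbol | Definition |
|---|---|
| $N_i$ | size of $D_i$ |
| $S_i$ | $\sum_{x\in D_i}\phi(x)$ |
| $z_i$ | last candidate $y_{i,m_i}$ of batch $i$ |
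| $L$ | maximum of $\lVert\phi(x)\rVert$ over seen points |
| $W$ | maximum of $1+\lvert x\rvert$ over seen points |

If $U_1,\dots,U_T$ satisfy $\mathbb E e^{\gamma U_t}\le b$, then Jensen's inequality gives
$$
\mathbb E\max_tU_t\le\frac1\gamma\log\sum_t\mathbb Ee^{\gamma U_t}\le\frac{\log(bT)}\gamma\le C\log n. \tag{3}
$$

The first lemma is deterministic and controls the cost of thinning.

**Lemma 1 (Thinning Error).** *For $1\le i\le n$, we have $N_i^2\epsilon_i\le C(\log n+L^2)$.*

**Proof.** Put $N=N_i$. If $N\le f(i)$, then $N^2\epsilon_i\le\log i$. If $N\le N_0+\sqrt i$, then $N^2\epsilon_i\le Ci\epsilon_i\le C$ by the growth assumption on $f$.

Otherwise $N\ge2$. Let $j\le i$ be the first step with $N_j\ge N$. The size grows by at most one per step, so $N_j=N$, nothing was deleted at step $j$, and $j\ge N-N_0>\sqrt i$. Since $f$ is nondecreasing,
$$
N>f(j),\qquad \epsilon_j>0,\qquad \epsilon_i\le2\epsilon_j .
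$$
Deleting a point $x$ from $D_j$ would move the mean $\mu=S_j/N$ to $\mu+\frac{\mu-\phi(x)}{N-1}$. By (P2), each such move raises the squared norm by at least $\epsilon_j$. The displacements sum to zero over $x\in D_j$, so averaging gives
$$
\epsilon_j\le\frac1N\sum_{x\in D_j}\frac{\|\mu-\phi(x)\|^2}{(N-1)^2}\le\frac{L^2}{(N-1)^2}\le\frac{4L^2}{N^2}.
$$
The middle step bounds a variance by a second moment. Hence $N^2\epsilon_i\le8L^2$. ∎

The second lemma concerns MALA alone and is needed only in Case 2. It uses the following result.

> **Harris' theorem** (Hairer and Mattingly, 2011, Theorem 1.2). Let $Q$ be a Markov kernel with invariant law $P$. Suppose that a finite function $V\ge0$ satisfies $QV\le\theta V+K$ with $\theta\in(0,1)$ and $K<\infty$. Suppose also that for each $R$ there is a nonzero measure $\nu_R$ with $Q(x,\cdot)\ge\nu_R$ whenever $V(x)\le R$. Then there are $C<\infty$ and $\rho\in(0,1)$ such that $|Q^tg|\le C\rho^t(1+V)$ for all $t$ and all measurable $g$ with $|g|\le1+V$ and $\int g\,dP=0$.

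**Lemma 2 (MALA).** *In Case 2:*

*(a) $\mathbb EW^2\le C\log n$.*

*(b) There is $\rho\in(0,1)$ such that, for all $x$, $t$ and $u\in\mathcal K_0$, the chain $(X_t)$ started at $x$ satisfies*
$$
\mathbb E_x\langle u,\phi(X_t)\rangle\le C\rho^t\|u\|(1+|x|).
$$

**Proof.** For $|x|\ge r$, Definition 1 gives
$$
\big|x+\tfrac h2(s(x)-s(0))\big|^2\le\lambda^2|x|^2,\qquad \lambda:=\sqrt{1-h\kappa+h^2\ell^2/4}<1.
$$
The score is bounded on $\{|x|\le r\}$, so the proposal from any $x$ satisfies
$$
|Y|\le\lambda|x|+\eta,\qquad \eta:=C+\sqrt h\,|\xi|. \tag{4}
$$

(a) Let $\eta_*$ be the largest $\eta$ among the $T$ proposals, and let $R_0$ be the largest norm in $D_0\cup\{y_{1,0}\}$. By (4), no proposal made from the centered ball of radius $R_0+\eta_*/(1-\lambda)$ leaves that ball. Rejections and restarts only revisit earlier points, so the ball contains every seen point. Now apply (3) to the variables $|\xi|^2$, for which $\mathbb Ee^{|\xi|^2/4}=2^{d/2}$.

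(b) By (4), $\Pr(Y\in\mathcal I(x))\to1$ as $|x|\to\infty$. Inward convergence then shows that $\bar\alpha(x):=\mathbb E\,\alpha(x,Y)\to1$. Therefore
$$
\mathbb E_x|X_1|-|x|=\mathbb E\big[\alpha(x,Y)(|Y|-|x|)\big]\le-(1-\lambda)\bar\alpha(x)|x|+\mathbb E\eta\le-\tfrac{1-\lambda}2|x|+C.
$$
Accepted moves have density $q(x,y)\alpha(x,y)$. This is positive and continuous, hence bounded away from zero when $x$ and $y$ lie in a given ball. So Harris' theorem applies with $V(x)=|x|$. For $u\neq0$, equations (1) and (2) allow the choice $g=\langle u,\phi(\cdot)\rangle/(C\|u\|)$. ∎

**Proof of Theorem 1.** At every step,
$$
\|S_i\|^2\le\|S_{i-1}+\phi(x_i)\|^2+N_i^2\epsilon_i\le\|S_{i-1}+\phi(z_i)\|^2+N_i^2\epsilon_i. \tag{5}
$$
The first inequality is (P1) multiplied by $N_i^2$, together with $N_i\le|\tilde D_i|$. The second holds because $x_i$ is the best candidate. Expand the square, sum over $i$, and apply Lemma 1:
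$$
\|S_n\|^2\le Cn(\log n+L^2)+2\sum_{i=1}^n\langle S_{i-1},\phi(z_i)\rangle. \tag{6}
$$
Since $\mathrm{KSD}(q_{D_n})^2\le\|S_n\|^2/(cf(n))^2$, it suffices to show that the right side of (6) has expectation at most $Cn\log n$.

*Case 1.* By (3), $\mathbb EL^2\le C\log n$. The point $z_i$ has law $P$ and is independent of $S_{i-1}$. By (1), each inner product in (6) therefore has mean zero.

*Case 2.* By (2), $L\le CW$, so Lemma 2(a) gives $\mathbb EL^2\le C\log n$. To handle the inner products, write $S_{i-1}=\sum_{j<i}\Delta_j$, where $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$. Each dictionary element enters once and leaves at most once, so
$$
\sum_{j=0}^{n-1}\|\Delta_j\|\le2(N_0+n)L\le CnW. \tag{7}
$$
Fix $0\le j<i\le n$.

- For a single chain, condition on the history at the start of batch $j+1$, and put $t_{ij}=m_{j+1}+\dots+m_i$. Then $\rho^{t_{ij}}\le\rho^{i-j}$.
- For restarted chains, condition on the history at the start of batch $i$, and put $t_{ij}=m_i$. Taking $B=2/\log(1/\rho)$ gives $\rho^{t_{ij}}\le\rho^i+i^{-2}$.

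In both settings $\sum_{i>j}\rho^{t_{ij}}\le C$. Under the conditioning, $\Delta_j$ is known, and $z_i$ is the result of $t_{ij}$ MALA steps from a known seen point. Hence
$$
\sum_{i=1}^n\mathbb E\langle S_{i-1},\phi(z_i)\rangle
\le C\sum_{j=0}^{n-1}\sum_{i=j+1}^n\rho^{t_{ij}}\,\mathbb E\big[\|\Delta_j\|W\big]
\le Cn\,\mathbb EW^2
\le Cn\log n.
$$
The three inequalities use Lemma 2(b), equation (7) and Lemma 2(a), in that order. ∎

**Proof of Corollary 1.** Take $i=n$ in Lemma 1 and use $\mathbb EL^2\le C\log n$. Then divide by $\epsilon_n=\log(n)/f(n)^2$. ∎

## Appendix B: The Step Size

This example is not used above. It shows that the step size condition inherited from Chen et al. (2019) cannot be dropped.

Take $P=N(0,1)$, $k(x,y)=(1+|x-y|^2)^{-1/2}$ and $h=18$. Then $Y=-8x+\sqrt{18}\,\xi$ and $\alpha(x,y)=\min\{1,e^{9(x^2-y^2)/4}\}$. Thus $\mathcal A(x)=\mathcal I(x)$, and MALA is inwardly convergent. However, a Gaussian integral gives
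$$
\mathbb E\,\alpha(x,Y)\le\mathbb E\,e^{(x^2-Y^2)/12}=\tfrac12e^{-5x^2/4}.
$$
Run a single chain from $y_{1,0}\sim P$ with $m_i=1$, $f(i)=i$ and $D_0=\emptyset$, so that nothing is deleted. With probability $n^{-1/2-o(1)}$ we have $y_{1,0}^2\ge\log n$. Given this event, the first $n$ proposals are all rejected with probability at least $1/2$. The squared KSD then equals $k_0(y_{1,0},y_{1,0})\ge1$. Its expectation is therefore at least $n^{-1/2-o(1)}$, which exceeds $C\log(n)/n$ for large $n$.
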